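# On local convergence of sequential quadratically-constrained quadratic-programming type methods with nonunique multipliers: sharp conditions for the quadratic rate

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the sequential quadratically-constrained quadratic-programming iteration for inequality-constrained optimization and variational problems, assuming that the derivatives it uses are Lipschitz continuous. Fernández and Solodov (Comput. Optim. Appl. 39, 143–160, 2008) proved primal-dual quadratic convergence under linear independence, strict complementarity and a second-order condition. We prove quadratic convergence of the primal sequence itself, with a matching dual estimate, under the Mangasarian-Fromovitz constraint qualification, noncriticality of all multipliers, and a stable solvability condition. Given the first two conditions, the third is automatic at local minimizers, for monotone problems with convex constraints, and under strict complementarity. All three are necessary if an order above $3/2$ is to hold for every problem with the same Taylor data at the solution. In the same worst-case sense, we characterize convergence of order $3/2$ in two settings: variational problems under the Mangasarian-Fromovitz condition, and optimization problems with no a priori constraint qualification, when subproblems are minimized globally in a small trust region.

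**Keywords** Quadratically constrained quadratic programming · Variational inequality · Mangasarian-Fromovitz constraint qualification · Critical multiplier · Quadratic convergence · Superlinear convergence

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ and $g:\mathbb R^n\to\mathbb R^m$, let $D=\{x\mid g(x)\le0\}$, and let $T(x;D)$ be the tangent cone to $D$ at $x$. The variational problem with data $(F,g)$ is

$$\text{find } x\in D \text{ such that } \langle F(x),v\rangle\ge0\quad\forall v\in T(x;D). \tag{1}$$

For $F=f'$, its solutions are the stationary points of

$$\min f(x)\quad\text{s.t.}\quad g(x)\le0. \tag{2}$$

*Throughout, $F'$ and $g''$ exist and are Lipschitz continuous near the reference point $\bar x$.*

At a point $x$, form the Taylor polynomials

$$\begin{aligned}F^x(y)&=F(x)+F'(x)(y-x),\\ g_i^x(y)&=g_i(x)+\langle g_i'(x),y-x\rangle+\tfrac12\langle g_i''(x)(y-x),y-x\rangle.\end{aligned}\tag{3}$$

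The *subproblem at $x$* is (1) with data $(F^x,g^x)$, and $S(x)$ denotes its solution set. A point of $S(x)$ nearest to $x$ will be called a *successor* of $x$. The method of Fernández and Solodov [7] takes for $x^{k+1}$ a successor of $x^k$. In the optimization case, $S(x)$ consists of the stationary points of

$$\min f^x(y)\quad\text{s.t.}\quad g^x(y)\le0, \tag{4}$$

where $f^x$ is the second-order Taylor polynomial of $f$ at $x$. This is the sequential quadratically-constrained quadratic-programming (SQCQP) method [1, 9, 21].

We first recall what is known about its local rate. The main result of [7], Theorem 2 there, gives quadratic convergence of the primal-dual sequence for (1). It assumes the linear independence constraint qualification (LICQ), strict complementarity, and definiteness of a quadratic form on the critical cone. For the primal sequence, [7] obtains a superlinear rate.

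The other results concern optimization. Fukushima, Luo and Tseng [9] prove quadratic convergence for convex programs under the Slater condition and a strong second-order condition. Izmailov and Solodov [17, Chap. 4] treat the method as a perturbation of SQP, which requires uniqueness of the multiplier and the second-order sufficient condition (SOSC), but not strict complementarity. Fernández, Izmailov and Solodov [6] derive primal superlinear rates for such perturbations when primal-dual convergence is given. For nonconvex problems with nonunique multipliers, the closest work is that of Anitescu [1]. He obtains superlinear convergence, of order $3/2$ for sufficiently smooth data, for a trust-region version under the Mangasarian-Fromovitz constraint qualification (MFCQ) and quadratic growth. Stabilized SQP methods reach a quadratic rate without constraint qualifications [8, 22], but they solve different subproblems and need a dual starting point near a suitable multiplier. The method considered here uses no dual estimate.

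Our results are as follows. Theorem 2 proves the quadratic rate for the primal sequence under MFCQ, noncriticality of all multipliers, and stable solvability. These hypotheses are strictly weaker than those of [7], and they require neither convexity nor a unique multiplier. Theorem 3 shows that no weaker condition on the Taylor data at $\bar x$ can give this rate, or any order above $3/2$. Theorem 4 characterizes the order $3/2$ for variational problems under MFCQ. Theorem 5 does the same for optimization without assuming MFCQ, provided (4) is minimized globally in a small trust region. It covers some problems that have no Lagrange multipliers. In every necessity statement, the rate is required for all problems with the given Taylor data and from all points near $\bar x$. An individual problem may behave better.

Several ingredients come from sensitivity analysis. The link between noncriticality or SOSC and upper Lipschitz stability is known [11, 16, 18, 20], as is the square-root behavior of solutions under weaker second-order conditions [4, 10, 11]. The directional multipliers used below appear in the formulas for graphical derivatives of normal cone mappings in [12, 13]. Lemma 1 is a variant of the arguments in those works. Stable solvability is modeled on the hemistability of Bonnans [3], and verifying such properties by degree theory is standard [5]. For the idea of testing a pointwise condition against a whole class of perturbations, compare [14, Theorem 2.6].

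We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $B_\delta$ for the closed ball of radius $\delta$ about $\bar x$. We set $\bar F=F^{\bar x}$, $\bar g=g^{\bar x}$ and $\bar f=f^{\bar x}$. A quadratic function is a polynomial of degree at most two. *In all proofs we take $\bar x=0$.* By Taylor's theorem, there is $\ell>0$ such that, for $x,y$ near $\bar x$ and all $i$,

$$\|F^x(y)-F(y)\|+\|(g_i^x)'(y)-g_i'(y)\|\le\ell\|y-x\|^2,\qquad |g_i^x(y)-g_i(y)|\le\ell\|y-x\|^3. \tag{5}$$

In the optimization case, the last bound holds for $f$ as well.

We use the basic properties of the Brouwer degree [5, Sect. 2.1]: homotopy invariance, excision, stability under uniformly small perturbations, and existence of a zero when the degree is nonzero. We also need two facts about polyhedra.

**Theorem 1** (a) ([15]) *If $Z=\{z\mid Ez\le b\}$ is nonempty, there is $c$ such that $\operatorname{dist}(z,Z)\le c\|\max\{0,Ez-b\}\|$ for all $z$.*

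(b) ([19]) *Given $E$ and $\gamma$, there is $c$ with the following property. If the program $\max\{\langle\gamma,z\rangle\mid Ez=b,\ z\ge0\}$ is solvable for $b=b^1$ and for $b=b^2$, then each solution for $b^1$ lies within $c\|b^1-b^2\|$ of a solution for $b^2$.*

## 2 Primal and dual quadratic convergence

The Karush-Kuhn-Tucker (KKT) system of (1) is

$$F(x)+\sum_{i=1}^m\mu_ig_i'(x)=0,\qquad \min\{\mu_i,-g_i(x)\}=0,\quad i=1,\dots,m. \tag{6}$$

For a feasible point $\bar x$, let $I=\{i\mid g_i(\bar x)=0\}$, and let $M$ be the set of $\mu$ satisfying (6) at $\bar x$. Put

$$q=F(\bar x),\quad A=F'(\bar x),\quad a_i=g_i'(\bar x),\quad G_i=g_i''(\bar x),\quad H(\mu)=A+\sum_{i\in I}\mu_iG_i.$$

The linearized cone and the critical cone are

$$L=\{d\mid\langle a_i,d\rangle\le0,\ i\in I\},\qquad K=\{d\in L\mid\langle q,d\rangle\le0\}.$$

For each $\mu\in M$,

$$K=\{d\in L\mid\langle a_i,d\rangle=0\text{ whenever }\mu_i>0\}. \tag{7}$$

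MFCQ holds at $\bar x$ if there is $\bar v$ such that

$$\langle a_i,\bar v\rangle<0\quad\forall i\in I. \tag{8}$$

Every KKT point solves (1). Conversely, at a solution of (1) satisfying MFCQ, the set $M$ is nonempty and compact.

We call $(\mu,d)\in M\times(K\setminus\{0\})$ a *critical pair* if

$$\langle H(\mu)d,d\rangle=0,\qquad\langle H(\mu)d,v\rangle\ge0\quad\forall v\in K. \tag{9}$$

The multipliers occurring in such pairs are the critical multipliers of [16]. Let $M(d)$ be the set of maximizers of $\langle H(\mu)d,d\rangle$ over $\mu\in M$. We shall use noncriticality, its weaker directional version, and stable solvability:

- **(NC)** There is no critical pair.
- **(DNC)** There is no critical pair $(\mu,d)$ with $\mu\in M(d)$.
- **(S)** For each $\varepsilon>0$, problem (1) has a solution in $B_\varepsilon$ whenever its data are replaced by an affine mapping and quadratic constraints with coefficients sufficiently close to those of $(\bar F,\bar g)$.

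Finally, the second-order necessary condition is

$$\max_{\mu\in M}\langle H(\mu)d,d\rangle\ge0\quad\forall d\in K. \tag{10}$$

Under MFCQ, it holds at every local minimizer of (2), see [4, Chap. 3]. It also holds at every solution of (1) satisfying MFCQ when $F$ is monotone and the $g_i$ are convex.

Our main result is the following.

**Theorem 2** *Let $\bar x$ be a solution of (1) satisfying MFCQ and (NC).*

(a) *There are $\delta,c>0$ such that, for $x\in B_\delta$, each $y\in S(x)\cap B_\delta$ is a KKT point of the subproblem, and each of its multipliers $\mu$ satisfies*

$$\|y-\bar x\|+\operatorname{dist}(\mu,M)\le c\|x-\bar x\|^2. \tag{11}$$

(b) *If $K$ is a subspace, or if (10) holds, then (S) holds.*

(c) *If (S) holds and $x^0$ is close enough to $\bar x$, then the method is well defined. For any choice of successors $x^{k+1}$ and associated multipliers $\mu^{k+1}$, the sequence $\{x^k\}$ converges to $\bar x$, and*

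$$\|x^{k+1}-\bar x\|+\operatorname{dist}(\mu^{k+1},M)\le c\|x^k-\bar x\|^2\quad\forall k\ge0.$$

In [7, Theorem 2], LICQ gives MFCQ and $M=\{\bar\mu\}$. The assumption there that $\langle H(\bar\mu)d,d\rangle\ne0$ on $K\setminus\{0\}$ gives (NC), and strict complementarity makes $K$ a subspace. Thus Theorem 2 applies in that setting, and its error bound involves only the previous primal error. We do not assert uniqueness of the iterates, nor convergence of $\{\mu^k\}$ when $M$ is not a singleton.

The proof rests on two lemmas. In both, the matrices $A$ and $G_i$ are varied, which does not affect $M$, $L$ or $K$.

**Lemma 1** *Let MFCQ hold. Let $A^k\to\hat A$ and $G_i^k\to\hat G_i$, with $G_i^k$ symmetric, and let $y^k\to0$ with $t_k=\|y^k\|>0$. Suppose that $\mu^k\ge0$ vanishes outside $I$ and*

$$q+A^ky^k+\sum_{i\in I}\mu_i^k(a_i+G_i^ky^k)=(1+\|\mu^k\|)\,o(t_k), \tag{12}$$

$$h_i^k:=\langle a_i,y^k\rangle+\tfrac12\langle G_i^ky^k,y^k\rangle+b_i^k\le0,\qquad\mu_i^kh_i^k=0,\quad i\in I. \tag{13}$$

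*If $b_i^k=o(t_k)$ for all $i\in I$, then (NC) fails for the matrices $\hat A,\hat G_i$. If $b_i^k=o(t_k^2)$ for all $i\in I$, then (DNC) fails for them as well.*

*Proof* Write $\hat H(\mu)=\hat A+\sum_{i\in I}\mu_i\hat G_i$. Taking the inner product of (12) with $\bar v$ shows that $\{\mu^k\}$ is bounded. Along a subsequence, $\mu^k\to\mu\in M$, $y^k/t_k\to d$, and the set $J=\{i\in I\mid h_i^k=0\}$ is constant. Both $\mu^k$ and $\mu$ vanish outside $J$.

Dividing (13) by $t_k$, we get $d\in L$ and $\langle a_i,d\rangle=0$ for $i\in J$. Hence $\langle q,d\rangle=-\sum_i\mu_i\langle a_i,d\rangle=0$, and $d\in K$. The vectors $u^k=q+\sum_i\mu_i^ka_i$ satisfy $\langle u^k,d\rangle=0$ and $\langle u^k,v\rangle\le0$ for all $v\in K$. By (12), $u^k/t_k\to-\hat H(\mu)d$. So $(\mu,d)$ is a critical pair.

Suppose now that $b_i^k=o(t_k^2)$, and let $\nu\in M$. Since $\sum_i(\nu_i-\mu_i)a_i=0$ and $\mu_ih_i^k=0$,

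$$0\ge\sum_{i\in I}(\nu_i-\mu_i)h_i^k=\tfrac12\sum_{i\in I}(\nu_i-\mu_i)\langle G_i^ky^k,y^k\rangle+o(t_k^2).$$

Dividing by $t_k^2$ gives $\langle\hat H(\nu)d,d\rangle\le\langle\hat H(\mu)d,d\rangle$, as required. □

**Lemma 2** *Let $\bar x$ be a solution of (1) satisfying MFCQ. Then (S) holds in each of two cases:* (i) *(DNC) and (10) hold;* (ii) *(NC) holds and $K$ is a subspace.*

*Proof* Constraints outside $I$ stay inactive near $0$ under small changes of the coefficients, so we discard them. Let $P=0$ in case (i), and let $P$ be the orthogonal projector onto $K$ in case (ii). In both cases $Pq=0$ and $Pa_i=0$ for $i\in I$. Replacing $\bar v$ by $\bar v-P\bar v$, we may assume that $P\bar v=0$.

Fix $\bar\mu\in M$ and put $W=PH(\bar\mu)P+\mathrm{Id}-P$. In case (ii), a multiplier $\mu$ is critical exactly when $PH(\mu)P$ is singular on $K$. Hence $W$ is nonsingular in both cases.

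For $\tau\in[0,1]$, let $A^\tau=(1-\tau)A+\tau W$ and $G_i^\tau=(1-\tau)G_i$. The corresponding matrices are $H^\tau(\mu)=(1-\tau)H(\mu)+\tau W$. They satisfy (DNC) for every $\tau$. In case (i), this is assumed for $\tau=0$, and for $\tau>0$ it follows from

$$\max_{\mu\in M}\langle H^\tau(\mu)d,d\rangle\ge\tau\|d\|^2\quad\forall d\in K.$$

In case (ii), it follows from $PH^\tau(\mu)P=PH((1-\tau)\mu+\tau\bar\mu)P$. Define

$$\Phi_\tau(y,\mu)=\begin{pmatrix}q+A^\tau y+\sum_{i}\mu_i(a_i+G_i^\tau y)\\[2pt] \min\{\mu_i,\,-\langle a_i,y\rangle-\frac12\langle G_i^\tau y,y\rangle\},\ i\in I\end{pmatrix}.$$

By Lemma 1 and compactness of $[0,1]$, for all small $\varepsilon>0$ and all $\tau$, the zeros of $\Phi_\tau$ with $\|y\|\le\varepsilon$ form the set $\{0\}\times M$. Choose $R>\max_{\mu\in M}\|\mu\|$ and let $\Omega=\{(y,\mu)\mid\|y\|<\varepsilon,\ \|\mu\|<R\}$. Then $\deg(\Phi_0,\Omega)=\deg(\Phi_1,\Omega)$.

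To compute this degree, consider for $\sigma\in[0,1]$ the mapping

$$\Theta_\sigma(y,\mu)=\begin{pmatrix}(1-\sigma)q-\sigma\bar v+Wy+\sum_i\mu_ia_i\\[2pt] \min\{\mu_i,-\langle a_i,y\rangle\},\ i\in I\end{pmatrix},$$

so that $\Theta_0=\Phi_1$. At a zero, applying $P$ to the first component gives $PH(\bar\mu)Py=0$. Hence $Py=0$ and $Wy=y$. The equations then say that $y$ is the projection of $\sigma\bar v-(1-\sigma)q$ onto $L$. Thus $y$ is bounded uniformly in $\sigma$, and so is $\mu$, by (8).

For $\sigma=0$ the projection is $0$, because $M\neq\emptyset$, so all zeros lie in $\Omega$. For $\sigma=1$ the only zero is $(\bar v,0)$. Near it, $\Theta_1$ is affine with determinant $\det W\ne0$. Homotopy invariance on a large ball, followed by excision, gives $\deg(\Phi_0,\Omega)=\pm1$.

Finally, $\Phi_0$ is the left-hand side of (6) for the data $(\bar F,\bar g)$. A small change of the coefficients changes it by a uniformly small amount on the closure of $\Omega$. The perturbed KKT system therefore has a solution in $\Omega$. □

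*Proof of Theorem 2* (a) Take $\delta$ small and $x,y\in B_\delta$. Then $g_i^x(y)<0$ for $i\notin I$, while $\langle(g_i^x)'(y),\bar v\rangle$ is negative and bounded away from zero for $i\in I$. So the subproblem satisfies MFCQ at its feasible points in $B_\delta$. Its solutions in $B_\delta$ are therefore KKT points, with uniformly bounded multipliers that vanish outside $I$. In particular, $S(x)\cap B_\delta$ is compact.

Applying (5) at $x$ and at $0$, we obtain

$$\begin{aligned}\|F^x(y)-\bar F(y)\|+\|(g_i^x)'(y)-\bar g_i'(y)\|&=O(\|x\|^2+\|y\|^2),\\ g_i^x(y)-\bar g_i(y)&=O(\|x\|^3+\|y\|^3).\end{aligned}\tag{14}$$

Suppose the primal part of (11) fails for all $\delta$ and $c$. Then there are $x^k\to0$ and $y^k\in S(x^k)$ with $y^k\to0$ and $t_k=\|y^k\|>k\|x^k\|^2$. By (14), the KKT conditions of the subproblems take the form (12), (13), with $A^k=A$, $G_i^k=G_i$ and $b_i^k=o(t_k)$. Lemma 1 contradicts (NC).

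Hence, for $\delta$ small, $y=O(\|x\|^2)$ for all $y\in S(x)\cap B_\delta$. The KKT equation of the subproblem and (14) now give $q+\sum_{i\in I}\mu_ia_i=O(\|x\|^2)$. Since $\mu\ge0$ vanishes outside $I$, Theorem 1(a) yields the dual part of (11).

(b) This is Lemma 2, since (NC) implies (DNC).

(c) The coefficients of $(F^x,g^x)$ tend to those of $(\bar F,\bar g)$ as $x\to0$. By (S), $S(x)\cap B_\delta$ is nonempty for small $x$. Suppose also that $\|x\|\le\min\{\delta/3,1/(2c)\}$. By (11), the points of this compact set have norm at most $\|x\|/2$, so they lie within $\delta/2$ of $x$. All other points of $S(x)$ are at distance at least $2\delta/3$ from $x$. Thus successors exist, and each satisfies (11) and has norm at most $\|x\|/2$. Induction completes the proof. □

*Example 1* Condition (S) does not follow from MFCQ and (NC). Let $n=m=1$, $F(x)=-x+x^2$, $g(x)=-x$ and $\bar x=0$. Then LICQ holds, $M=\{0\}$ and $H(0)=-1$, so (NC) holds. For $0<|x|<1/2$, however, $F^x(y)=-(1-2x)y-x^2$ is negative for all $y\ge0$. Hence $S(x)=\emptyset$.

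We turn to the converse. Let $\mathcal P$ be the class of all problems (1) that satisfy our smoothness assumption and have the given polynomials $\bar F,\bar g$ at $\bar x$. Let $\mathcal P_{\rm opt}$ be the analogous class of problems (2) with the given $\bar f,\bar g$. Each of the conditions MFCQ, (NC), (DNC) and (S) holds for all members of the class or for none.

We say that the method *has order $p$* for a problem if there is $c$ such that every $x$ near $\bar x$ has a successor, and every successor $y$ satisfies $\|y-\bar x\|\le c\|x-\bar x\|^p$.

**Theorem 3** *For a solution $\bar x$ of (1), the following are equivalent.*

(i) *MFCQ, (NC) and (S) hold.*

(ii) *The method has order $2$ for every problem in $\mathcal P$.*

(iii) *For every problem in $\mathcal P$, successors $y(x)$ can be chosen for all $x$ near $\bar x$ so that $y(x)-\bar x=o(\|x-\bar x\|^{3/2})$.*

The next lemma allows us to prescribe the subproblems along a sequence.

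**Lemma 3** *Let $\bar x=0$, and let $s_k=\|x^k\|$ satisfy $0<s_{k+1}\le s_k/4$. Let $r^k:\mathbb R^n\to\mathbb R^n$ be affine and $p^k:\mathbb R^n\to\mathbb R^m$ quadratic, with $r^k=O(s_k^2)$ and $p^k=O(s_k^3)$ uniformly on $B_{s_k}$. Then $\mathcal P$ contains a problem whose subproblem at $x^k$ has data $(\bar F+r^k,\bar g+p^k)$ for every $k$. The same holds in $\mathcal P_{\rm opt}$, with $\bar f$ perturbed like a component of $\bar g$.*

*Proof* Take a $C^\infty$ function $\chi$ that equals $1$ near the unit sphere and is supported in $\{1/2<\|y\|<2\}$. Set

$$\rho(y)=\sum_k\chi(y/s_k)r^k(y),\qquad\varphi(y)=\sum_k\chi(y/s_k)p^k(y).$$

The terms of each sum have disjoint supports. By scaling and equivalence of norms on quadratic polynomials, the $j$th derivative of $p^k$ is $O(s_k^{3-j})$ on $B_{2s_k}$. So $\varphi$ is smooth away from $0$, with $\varphi^{(j)}(y)=O(\|y\|^{3-j})$ for $0\le j\le3$.

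It follows that $\varphi$ is twice continuously differentiable, vanishes at $0$ together with its first two derivatives, and has a Lipschitz second derivative. Likewise, $\rho(0)=0$, $\rho'(0)=0$, and $\rho'$ is Lipschitz. Thus the problem with data $(\bar F+\rho,\bar g+\varphi)$ is in $\mathcal P$. Near $x^k$, these data equal $(\bar F+r^k,\bar g+p^k)$, which are their own Taylor polynomials. An objective function is treated like a component of $g$. □

*Proof of Theorem 3* Under (i), $M\ne\emptyset$, so $\bar x$ solves every problem in $\mathcal P$ and Theorem 2 gives (ii). Clearly (ii) implies (iii). Assume (iii).

*Suppose MFCQ fails.* By Gordan's theorem, there are $\lambda_i\ge0$, $i\in I$, with $\sum_i\lambda_i=1$ and $\sum_i\lambda_ia_i=0$. Apply Lemma 3 with $s_k=4^{-k}$, $r^k=0$ and $p_i^k=s_k^3$. Every feasible point $y$ of the subproblem at $x^k$ satisfies

$$s_k^3\le-\sum_{i\in I}\lambda_i\bar g_i(y)=-\tfrac12\sum_{i\in I}\lambda_i\langle G_iy,y\rangle.$$

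This excludes $y=o(s_k^{3/2})$, contradicting (iii).

*Suppose $(\mu,d)$ is a critical pair*, with $\|d\|=1$. By (7), (9) and Farkas' lemma, there is $\eta$, vanishing outside $I$, such that

$$H(\mu)d+\sum_{i\in I}\eta_ia_i=0,\qquad\eta_i\ge0\ \text{ if }\mu_i=0,\qquad\eta_i\langle a_i,d\rangle=0\quad\forall i. \tag{15}$$

The last equalities hold because the numbers $\eta_i\langle a_i,d\rangle$ are nonpositive and sum to $-\langle H(\mu)d,d\rangle=0$. Take $s_0>0$ small, $s_{k+1}=s_k^{3/2}$ and $x^k=s_kd$. Apply Lemma 3 with the constants

$$r^k=-s_k^3\sum_{i\in I}\eta_iG_id,\qquad p_i^k=-\tfrac12s_k^3\langle G_id,d\rangle\quad(i\in I),\qquad p_i^k=0\quad(i\notin I).$$

Put $t=s_{k+1}$, so that $t^2=s_k^3$. Then $\mu+t\eta\ge0$, and

$$\bar F(td)+r^k+\sum_{i\in I}(\mu_i+t\eta_i)\bar g_i'(td)=t\Big(H(\mu)d+\sum_{i\in I}\eta_ia_i\Big)=0.$$

For $i\in I$ we have $\bar g_i(td)+p_i^k=t\langle a_i,d\rangle\le0$, and complementarity follows from (7) and (15). The other constraints are inactive. Thus $x^{k+1}\in S(x^k)$. Every successor $y$ of $x^k$ then satisfies $\|y-x^k\|\le s_k-s_{k+1}$, and so $\|y\|\ge s_k^{3/2}$. This contradicts (iii).

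*Suppose (S) fails.* Then, for some $\varepsilon>0$, there are data $(\bar F+r^k,\bar g+p^k)$ with no solution in $B_\varepsilon$, where all coefficients of $r^k$ and $p^k$ are at most $4^{-3k}$ in absolute value. Lemma 3 with $s_k=4^{-k}$ gives a problem with $S(x^k)\cap B_\varepsilon=\emptyset$ for all $k$. This again contradicts (iii). □

At a local minimizer, the criterion reduces to the hypotheses under which Robinson [20] proved upper Lipschitz stability; compare also [18, Chap. 8].

**Corollary 1** *Let $\bar x$ be a local minimizer of (2). The method has order $2$ for every problem in $\mathcal P_{\rm opt}$ if and only if MFCQ holds and*

$$\langle H(\mu)d,d\rangle>0\quad\forall\mu\in M,\ \forall d\in K\setminus\{0\}. \tag{16}$$

*Proof* Condition (16) implies (NC) and (10), so sufficiency follows from Theorem 2.

For necessity, the first two constructions above can be carried out in $\mathcal P_{\rm opt}$, by adding $\langle r^k,y\rangle$ to $\bar f$. Hence MFCQ and (NC) hold, and (10) holds by minimality. Suppose (16) fails for some $\bar\mu\in M$. Put

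$$M_\tau=(1-\tau)M+\tau\bar\mu,\qquad\phi_\tau(d)=\max_{\mu\in M_\tau}\langle H(\mu)d,d\rangle.$$

The minimum of $\phi_\tau$ over unit vectors of $K$ is continuous in $\tau$, nonnegative at $\tau=0$ and nonpositive at $\tau=1$. So, for some $\tau$, a unit vector $d$ minimizes $\phi_\tau$ over $K$ with value $0$.

Let $M'=\{\mu\in M_\tau\mid\langle H(\mu)d,d\rangle=0\}$, a compact convex subset of $M$. Since $H(\mu)$ is symmetric, directional differentiation of $\phi_\tau$ at $d$ gives $\max_{\mu\in M'}\langle H(\mu)d,v\rangle\ge0$ for all $v\in K$. By the minimax theorem, a single $\mu\in M'$ serves for all $v$. Then $(\mu,d)$ is a critical pair, contradicting (NC). □

## 3 Primal superlinear convergence

By Theorem 3, a critical multiplier or a failure of MFCQ limits the worst-case order to $3/2$. We now examine when this order is achieved, beginning with variational problems under MFCQ.

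**Theorem 4** *Let $\bar x$ be a solution of (1) satisfying MFCQ. The following are equivalent.*

(i) *(DNC) and (S) hold.*

(ii) *The method has order $3/2$ for every problem in $\mathcal P$.*

(iii) *For every problem in $\mathcal P$, each $x\ne\bar x$ near $\bar x$ has a successor $y$ with $\|y-\bar x\|<\|x-\bar x\|$.*

*If (10) holds, then (S) can be omitted from* (i).

*Proof* The last assertion is Lemma 2.

Assume (i), and argue as for Theorem 2(a). If $x^k\to0$, $y^k\in S(x^k)$, $y^k\to0$ and $t_k=\|y^k\|>k\|x^k\|^{3/2}$, then $\|x^k\|^2=o(t_k)$ and $\|x^k\|^3=o(t_k^2)$. By (14), Lemma 1 applies with $b_i^k=o(t_k^2)$, contradicting (DNC). So, for some $\delta$ and $c$, we have $\|y\|\le c\|x\|^{3/2}$ whenever $x\in B_\delta$ and $y\in S(x)\cap B_\delta$. As in the proof of Theorem 2(c), condition (S) ensures that successors of small $x$ exist and lie in $B_\delta$. This proves (ii), which implies (iii).

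Assume (iii). The last construction in the proof of Theorem 3 shows that (S) holds. Suppose $(\mu,d)$ is a critical pair with $\mu\in M(d)$, and take $\eta$ from (15). Let $J=\{i\in I\mid\langle a_i,d\rangle=0\}$ and $\gamma_i=\frac12\langle G_id,d\rangle$. Consider the linear program

$$\max\sum_{i\in J}\gamma_i\nu_i\quad\text{s.t.}\quad\sum_{i\in J}\nu_ia_i=-q-tH(\mu)d,\quad\nu\ge0, \tag{17}$$

where $\nu$ vanishes outside $J$. For $t=0$, its feasible set is $M$ by (7), and $\mu$ is a solution. For small $t>0$, the feasible set contains $\mu+t\eta$ and is bounded by (8). Theorem 1(b) gives solutions $\nu(t)=\mu+O(t)$.

Choose $t_k\downarrow0$ so that the support of $\nu^k=\nu(t_k)$ is constant. By linear programming duality, there is $w$ with $\langle a_i,w\rangle+\gamma_i\le0$ for all $i\in J$, with equality on this support. Put $x^k=t_kd+t_k^2w$. For large $k$, we have $\bar g_i(x^k)<0$ for $i\notin J$, and

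$$\bar g_i(x^k)=t_k^2(\langle a_i,w\rangle+\gamma_i)+O(t_k^3),\quad i\in J,$$

$$\bar F(x^k)+\sum_{i\in J}\nu_i^k\bar g_i'(x^k)=t_k\big(H(\nu^k)-H(\mu)\big)d+O(t_k^2)=O(t_k^2).$$

Pass to a subsequence with $0<\|x^{k+1}\|\le\|x^k\|/4$. Apply Lemma 3 with constants $p_i^k$, $i\in J$, that cancel the $O(t_k^3)$ terms, and with a constant $r^k$ that cancels the last expression. For the resulting problem, $x^k\in S(x^k)$. So $x^k$ is its own unique successor, contradicting (iii). □

Under MFCQ there are therefore exactly three possibilities for the class $\mathcal P$: the worst-case order is $2$, or it is $3/2$, or even a decrease of the error cannot be guaranteed. The middle case occurs along whole sequences for polynomial data.

*Example 2* For $\alpha\ge0$, consider

$$\min\ x_2+\alpha x_1^2\quad\text{s.t.}\quad x_1^2-x_2\le0,\quad x_1^3-x_2\le0.$$

At $\bar x=0$, MFCQ and quadratic growth hold, $M$ is the unit simplex, $K=\{d\mid d_2=0\}$, and $\langle H(\mu)d,d\rangle=2(\alpha+\mu_1)d_1^2$. For $\alpha>0$, Theorem 2 gives quadratic convergence. The results of [7, 17] do not apply because the multiplier is not unique, and [9] does not apply because the second constraint function is not convex.

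For $\alpha=0$, the multiplier $(0,1)$ is critical. If $s=x_1\in(0,1)$, the subproblem is convex and amounts to minimizing

$$\max\{t^2,\ s^3-3s^2t+3st^2\}$$

over $t=y_1$. On $[0,s/2]$, the first function increases from $0$ to $s^2/4$, and the second decreases from $s^3$ to $s^3/4$. The unique solution is thus $y=(t,t^2)$, where $t\in(0,s/2)$ solves $t^2=s^3-3s^2t+3st^2$. Since $t^2\le s^3$, this equation gives $t/s^{3/2}\to1$ as $s\to0$. Hence every starting point with $0<x_1^0<1$ yields $x^k\to0$ and

$$\lim_{k\to\infty}\frac{\|x^{k+1}\|}{\|x^k\|^{3/2}}=1.$$

In particular, the order $3/2$ cannot be improved under the hypotheses of [1].

We now drop MFCQ in the optimization case. This requires a different rule for selecting a solution of the subproblem. For $\Delta>0$, let $S_\Delta(x)$ be the set of global minimizers of (4) under the additional constraint $\|y-x\|\le\Delta$.

Put $a_0=q$ and $G_0=A$. For $J\subset\{0\}\cup I$, define

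$$\theta_J(d)=\max\Big\{\sum_{i\in J}\lambda_i\langle G_id,d\rangle\ \Big|\ \lambda\ge0,\ \sum_{i\in J}\lambda_i=1,\ \sum_{i\in J}\lambda_ia_i=0\Big\}, \tag{18}$$

with $\max\emptyset=-\infty$. Linear programming duality gives

$$\tfrac12\theta_J(d)=\inf_w\max_{i\in J}\big(\langle a_i,w\rangle+\tfrac12\langle G_id,d\rangle\big), \tag{19}$$

and the infimum is attained when finite. Write $\theta=\theta_{\{0\}\cup I}$ and $\psi=\theta_I$, and consider the following conditions:

- **(G)** $\theta(d)>0$ for all $d\in K\setminus\{0\}$.
- **(R1)** $\psi(d)<0$ for some $d\in K$.
- **(R2)** $\psi(d)>0$ for all $d\in K\setminus\{0\}$, and $\psi(d)<0$ for some $d\in L$.

Condition (G) is the classical second-order sufficient condition in Fritz John form. By (19), the inequality $\psi(d)<0$ with $d\in L$ provides a strictly feasible parabolic arc; see [2, 4] for both notions. MFCQ is the special case $\psi\equiv-\infty$, in which (R1) holds with $d=0$.

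**Theorem 5** *For a feasible point $\bar x$ of (2), the following are equivalent.*

(i) *(G) holds, together with (R1) or (R2).*

(ii) *For every problem in $\mathcal P_{\rm opt}$ and every sufficiently small $\Delta>0$, there is $c$ such that, for all $x$ near $\bar x$, the set $S_\Delta(x)$ is nonempty and*

$$\|y-\bar x\|\le c\|x-\bar x\|^{3/2}\quad\forall y\in S_\Delta(x).$$

(iii) *For every problem in $\mathcal P_{\rm opt}$, there are $\Delta>0$ and points $y(x)\in S_\Delta(x)$, defined for all $x$ near $\bar x$, such that $y(x)-\bar x=o(\|x-\bar x\|)$.*

*Proof* We may assume $f(0)=0$. Clearly (ii) implies (iii).

Assume (i). There is $\kappa>0$ such that, for $y$ near $0$,

$$\max\Big\{f(y),\ \max_{i\in I}g_i(y)\Big\}\ge\kappa\|y\|^2, \tag{20}$$

and, if (R2) holds, also

$$\max\Big\{\|y\|f(y),\ \max_{i\in I}g_i(y)\Big\}\ge\kappa\|y\|^2. \tag{21}$$

Indeed, otherwise there are nonzero $y^k\to0$ along which the left-hand side is at most $o(\|y^k\|^2)$. In either case, an accumulation point $d$ of $y^k/\|y^k\|$ lies in $K$. Combining second-order expansions with any weights admissible in (18) gives $\theta(d)\le0$ in the case of (20), and $\psi(d)\le0$ in the case of (21). These contradict (G) and (R2), respectively.

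Next we construct a feasible point of the subproblem. Take the direction $d$ with $\psi(d)<0$ from (R1) or (R2). By (19), there are $w$ and $\beta>0$ such that $z(t)=td+t^2w$ satisfies $g_i(z(t))\le-\beta t^2$ for $i\in I$ and small $t\ge0$. Also, $f(z(t))\le O(t^2)$ under (R1), and $f(z(t))\le O(t)$ under (R2).

Let $e=\|x\|$ and $z=z\big(\sqrt{8\ell/\beta}\,e^{3/2}\big)$. For small $e$, we have $\|z-x\|\le2e\le\Delta$, and (5) gives $g^x(z)\le0$. By compactness, $S_\Delta(x)\ne\emptyset$.

Let $y\in S_\Delta(x)$. Then $\|y\|\le2\Delta$ and $f^x(y)\le f^x(z)$. From (5) and $\|y-x\|^3\le4(\|y\|^3+e^3)$, we get

$$g_i(y)\le4\ell\|y\|^3+4\ell e^3,\qquad f(y)\le f(z)+4\ell\|y\|^3+12\ell e^3. \tag{22}$$

Here we take $\Delta\le\min\{1/2,\kappa/(16\ell)\}$ so small that (5), (20) and, when relevant, (21) hold on $B_{2\Delta}$. Then $4\ell\|y\|^3\le\frac\kappa2\|y\|^2\le\frac\kappa2\|y\|$. Under (R1), relations (20) and (22) give $\frac\kappa2\|y\|^2\le O(e^3)$. Under (R2), relations (21) and (22) give either this bound or $\frac\kappa2\|y\|\le O(e^{3/2})$. This proves (ii).

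Now assume (iii). We first apply it to the problem with data $(\bar f,\bar g)$. If $z\in B_{\Delta/2}$ is feasible for that problem, then $\bar f(y(x))\le\bar f(z)$ for small $x$. Letting $x\to0$ shows that $0$ is a local minimizer of $\bar f$ subject to $\bar g\le0$.

The following construction will be used twice. Let $J$ be $I$ or $\{0\}\cup I$, write $\bar g_0=\bar f$, and suppose that $\theta_J(u)\le0$ for a unit vector $u\in K$. By (19), there are $w$ and $N>0$ such that $z=su+s^2w$ satisfies $\bar g_i(z)\le Ns^3$ for $i\in J$ and small $s>0$. Take $s=s_k=4^{-k}$ and $x^k=su$. By Lemma 3, some problem in $\mathcal P_{\rm opt}$ has as its subproblem at $x^k$ the one obtained by adding

$$p(y)=2Ns^2\big(s-2\langle u,y\rangle\big)$$

to each $\bar g_i$, $i\in J$. Since $p(z)=-2Ns^3+O(s^4)$, we have $\bar g_i(z)+p(z)<0$ for $i\in J$ and large $k$. In particular, $z$ is feasible for the subproblem and lies in the trust region. The point $y=y(x^k)$ is $o(s)$, so $p(y)\ge Ns^3$ for large $k$, and feasibility gives

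$$\bar g_i(y)\le-Ns^3\quad\forall i\in I. \tag{23}$$

If (G) fails, apply this construction with $J=\{0\}\cup I$. Then $\bar f(y)+p(y)\le\bar f(z)+p(z)<0$. So $\bar f(y)<0$ and $\bar g(y)\le0$, while $y\to0$. This contradicts local minimality, and (G) is proved.

It remains to derive (R2) when (R1) fails. In that case $\psi\ge0$ on $K$, so $\psi$ is the maximum of a nonempty compact family of quadratic forms. Let $Z$ be a closed convex cone on which $\psi\ge0$, and let $y'$ be the projection of a point $y$ onto $Z$. Then $\|y'\|\le\|y\|$. If $\bar g_i(y)\le-b$ for all $i\in I$, it follows that

$$2b\le-\psi(y)\le\psi(y')-\psi(y)\le C\|y\|\operatorname{dist}(y,Z), \tag{24}$$

where $C=2\max_{i\in I}\|G_i\|$.

Suppose that $\psi(u)=0$ for a unit vector $u\in K$, and apply the construction with $J=I$. Then $\bar f(y)\le\bar f(z)\le O(s^2)$. Together with (23), this gives $\langle a_i,y\rangle\le O(s^2)$ for all $i\in\{0\}\cup I$. By Theorem 1(a), $\operatorname{dist}(y,K)=O(s^2)$. Now (24) with $Z=K$ gives $2Ns^3\le o(s^3)$, which is impossible. Hence $\psi>0$ on $K\setminus\{0\}$.

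Suppose finally that $\psi\ge0$ on $L$. Use Lemma 3 with $s=s_k=4^{-k}$ to add the constant $s^3$ to $\bar g_i$, $i\in I$. Then $y=y(x^k)=o(s)$ satisfies $\bar g_i(y)\le-s^3$ for $i\in I$. By Theorem 1(a), $\operatorname{dist}(y,L)=O(\|y\|^2)$. Now (24) with $Z=L$ gives $2s^3\le o(s^3)$, again impossible. Thus (R2) holds. □

Under (i), with $\Delta$ small, every sequence with $x^{k+1}\in S_\Delta(x^k)$ that starts close enough to $\bar x$ converges to $\bar x$ with order at least $3/2$. The trust-region constraint is inactive along it. So each $x^{k+1}$ is a local minimizer of the unmodified subproblem (4).

*Example 3* Consider $\min\,(2x_1+x_2)$ subject to $-x_1\le0$ and $x_2^2-x_1^2\le0$, at $\bar x=0$. Here MFCQ fails and $M=\emptyset$. We have $K=\{d\mid d_1\ge0,\ d_2\le-2d_1\}$ and $\theta(d)=\psi(d)=2(d_2^2-d_1^2)$. This form is positive on $K\setminus\{0\}$ and negative at $(1,0)\in L$, so (G) and (R2) hold. Theorem 5 gives order $3/2$ for every problem obtained by adding smooth terms of third and higher order to these data.

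## 4 Concluding remarks

Among conditions on the Taylor data at a solution, MFCQ, noncriticality of all multipliers and stable solvability are exactly what guarantees the quadratic estimate for the SQCQP iteration. At a local minimizer, they reduce to MFCQ and SOSC for every multiplier. If any of them fails, the worst-case order is at most $3/2$. We have characterized that order for variational problems under MFCQ, and for optimization problems without MFCQ when subproblems are minimized globally in a small trust region.

We have not characterized superlinear convergence of the nearest-solution rule when MFCQ fails. Our necessity results also leave room for better rates under structural assumptions that the Taylor data do not capture, such as linearity of the constraints.
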